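# A SHARP THRESHOLD IN THE NUMBER OF CONSTRAINTS FOR DETERMINISTIC PRIMAL-DUAL METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for nonlinear optimization obtain second derivatives through the Hessian of the Lagrangian, one multiplier vector at a time. We determine how many evaluations of this kind a deterministic method needs, in arbitrary dimension, to find an approximate second-order point of a primal-dual penalty-barrier subproblem. The problem functions have Lipschitz second derivatives and the constraints have bounded curvature. Neither convexity nor a constraint qualification is assumed. The tolerances on the gradient, the curvature and the primal-dual proximity term are $\epsilon$, $\epsilon^{1/2}$ and $\epsilon^{3/2}$, each scaled by the size of the multipliers.

With $m$ constraints and penalty-barrier parameter $\epsilon$, the optimal number of evaluations is of order
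$$\epsilon^{-3/2}+\min\{m^{2/3}\epsilon^{-4/3},\ \epsilon^{-2}\}.$$
The optimal rate of unconstrained optimization is therefore attainable if and only if $m=O(\epsilon^{-1/4})$. The same threshold holds for first-order points. Only evaluations are counted, not arithmetic.

**Key words.** nonlinear optimization – primal-dual methods – penalty-barrier functions – evaluation complexity – lower bounds

## 1. Introduction

Consider the problem
$$\text{(NP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\ge0,\ i\in\mathcal I,$$
with $m\ge1$ constraints in all. Gertz and Gill [7] solve (NP) by applying a trust-region method to a sequence of Forsgren-Gill penalty-barrier functions [6]. For a fixed value of the parameter $\mu$, they establish first- and second-order convergence of the inner iterations. Their analysis gives no rate.

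Without constraints, the optimal number of evaluations for accuracy $\epsilon$ is of order $\epsilon^{-3/2}$ [1,15]. Two things stand in the way of the same bound for the inner iterations. First, the Lipschitz constant of the Hessian of a penalty function grows like $1/\mu$. Second, a primal-dual method sees the curvature of the constraints only through the Hessian of the Lagrangian. Recovering the individual constraint Hessians takes $m+1$ evaluations.

This paper determines the cost of these difficulties for second-order points. For $\mu=\epsilon$ there are three regimes:

| Number of constraints | Optimal order of the number of evaluations |
|---|---|
| $m\le\epsilon^{-1/4}$ | $\epsilon^{-3/2}$ |
| $\epsilon^{-1/4}\le m\le\epsilon^{-1}$ | $m^{2/3}\epsilon^{-4/3}$ |
| $m\ge\epsilon^{-1}$ | $\epsilon^{-2}$ |

The constants do not depend on $m$, on $n$, or on the rank or conditioning of the Jacobian. Any fixed number of constraints falls in the first regime once $\epsilon$ is small.

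The method uses a current Lagrangian Hessian together with *old* constraint Hessians. The error in the old Hessians enters the model only through its square, so they can be kept for many iterations. A small anchoring term ensures that the iterates cannot move far enough to require new ones without a substantial decrease in the penalty-barrier function.

Section 2 defines the model, Section 3 states the algorithm, and Section 4 proves the upper bounds. Section 5 proves the lower bounds.

### *1.1. Related work*

Hinder and Ye [11] find an approximate Fritz John point of a problem with nonconvex inequalities by solving $O(\mu^{-7/4})$ trust-region subproblems. Hamad and Hinder [9] obtain $O(\mu^{-5/3})$ iterations for a convex barrier subproblem. These methods maintain feasibility and have cheaper iterations than ours, and their termination tests are scaled differently. For equality constraints, bounds under regularity conditions on the constraints are given in [3,8] and the references there.

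The exponent $3/2$ is available to methods that keep the constraints, or full Taylor models of them, in the subproblem [2,12]. In the present setting, forming such Taylor models at each iteration costs a factor of $m$.

Tensor methods [5] also use approximate curvature of the individual constraints. The reuse of old Hessians is analyzed for unconstrained problems by Doikov, Chayti and Jaggi [4], and lower bounds for convex problems appear in [16]. In the nonconvex analysis of [4], keeping a Hessian for $k$ steps multiplies the iteration bound by $\sqrt k$. Below the threshold, no corresponding factor occurs here.

Our lower bounds use resisting oracles [13] and chains of locally flat functions [1]. Hamaguchi, Marumo and Takeda [10] prove $\Omega(\epsilon^{-2})$ bounds for projection oracles, a different model. Their adversary, like that of Section 5.3, combines a concave quadratic with coordinates aligned to the queries. Section 5.4 uses Nesterov's quadratic chain [14], grouped into blocks following an idea of Zhou [17]. The new element in Section 5 is a way of reusing the same $m$ constraints indefinitely without creating stationary points.

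### *1.2. Notation and assumptions*

The Jacobian of $c$ is $J(x)$, the Lagrangian is $L(x,y)=f(x)-y^Tc(x)$, and its Hessian in $x$ is $H(x,y)$. Vector norms are Euclidean and all other norms are induced. In particular, $\nabla^2c(x)$ is a bilinear map with norm $\max_{\|y\|=1}\|\sum_iy_i\nabla^2c_i(x)\|$. With the constants normalized to one, we assume that for all $x$ and $x'$,
$$\|\nabla^2f(x)-\nabla^2f(x')\|\le\|x-x'\|,\quad \|\nabla^2c(x)-\nabla^2c(x')\|\le\|x-x'\|,\quad\|\nabla^2c(x)\|\le1.\tag{1.1}$$

Inequalities are given slack variables, as in [7, Section 6.4]. A *slack vector* $s\in\mathbb R^m$ has $s_i=0$ for $i\in\mathcal E$ and $s_i>0$ for $i\in\mathcal I$. The penalty-barrier function is
$$\mathcal B(x,s)=f(x)-\mu\sum_{i\in\mathcal I}\ln s_i+\frac1{2\mu}\|c(x)-s\|^2.$$
The starting point is assumed to satisfy
$$\mathcal B(x_0,s_0)-\inf\mathcal B\le\Delta.\tag{1.2}$$

One *evaluation* takes any $x\in\mathbb R^n$ and $y\in\mathbb R^m$ and returns $f(x)$, $\nabla f(x)$, $c(x)$, $J(x)$ and $H(x,y)$. A *method* chooses its evaluations and its output deterministically from the data and the earlier answers, using unlimited arithmetic.

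### *1.3. Termination conditions*

Let $s$ be a slack vector, let $y_is_i=\mu$ for $i\in\mathcal I$, and put $\nu=1+\|y\|$. We call $(x,s,y)$ a *first-order $\epsilon$-point* if
$$\|\nabla f(x)-J(x)^Ty\|\le\nu\epsilon\qquad\text{and}\qquad\frac1{2\mu}\|c(x)-s+\mu y\|^2\le\nu\epsilon^{3/2}.\tag{1.3}$$
It is a *second-order $\epsilon$-point* if also
$$H(x,y)+J(x)^TW^{-1}J(x)\succeq-\nu\sqrt\epsilon\,I,\tag{1.4}$$
where $W$ is diagonal, with entries $\mu/4$ for $i\in\mathcal E$ and $\mu/4+s_i/y_i$ for $i\in\mathcal I$.

The second quantity in (1.3) is the proximity term of the Forsgren-Gill function. Its tolerance $\epsilon^{3/2}$ is the size of the change in function value produced by a gradient $\epsilon$, or a curvature $\sqrt\epsilon$, over a distance $\sqrt\epsilon$. Condition (1.4) is the curvature test that can be read from the inertia of the primal-dual matrix [7, Lemma 2.1], with $\mu/4$ in place of $\mu$.

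If $\mu=\epsilon\le\frac14$, then (1.3) gives $\|c(x)-s\|\le2\nu\epsilon$. A first-order $\epsilon$-point is then a scaled approximate KKT point of (NP).

### *1.4. The main result*

Let $\mathcal N_1$ and $\mathcal N_2$ be the least worst-case numbers of evaluations with which a method can find a first-order and a second-order $\epsilon$-point. The worst case is over all dimensions $n$ and all problems with $m$ constraints that satisfy (1.1) and (1.2). Define
$$m_*=\mu^{1/2}\epsilon^{-3/4}\qquad\text{and}\qquad\varrho=\sqrt\epsilon/\mu.$$

**Theorem 1.1.** *There is an absolute constant $\epsilon_0>0$ such that, if $0<\epsilon\le\epsilon_0$, $\epsilon\le\mu\le1$ and $\Delta\ge1$, then*
$$\mathcal N_2=\Theta\Big(\Delta\epsilon^{-3/2}\big(1+\min\{(m/m_*)^{2/3},\,\varrho\}\big)\Big),\tag{1.5}$$
$$\mathcal N_1=O\Big(\Delta\epsilon^{-3/2}\big(1+\min\{(m/m_*)^{2/5},\,\varrho^{1/3}\}\big)\Big),\tag{1.6}$$
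$$\mathcal N_1=\Omega\Big(\Delta\epsilon^{-3/2}\big(1+\min\{(m/m_*)^{2/7},\,\varrho^{1/5}\}\big)\Big).\tag{1.7}$$
*All implied constants are absolute. The lower bounds hold for problems with equality constraints only.*

Taking $\mu=\epsilon$ gives the table above and the following consequence.

**Corollary 1.1.** *Let $\mu=\epsilon\to0$ and $\Delta\ge1$, and allow $m$ to depend on $\epsilon$. Each of $\mathcal N_1$ and $\mathcal N_2$ is $O(\Delta\epsilon^{-3/2})$ if and only if $m=O(\epsilon^{-1/4})$.* □

## 2. A model with old constraint Hessians

The method maintains an iterate $(x,s)$, an anchor $\bar x$, and a symmetric bilinear map $T$ such that
$$\|T-\nabla^2c(x)\|\le R,\tag{2.1}$$
where $R\in[2\sqrt\epsilon,1]$ is fixed. The anchoring term is
$$a(x)=\tfrac14\epsilon\big(\epsilon+\|x-\bar x\|^2\big)^{1/2}.$$
It satisfies $\|\nabla a\|\le\epsilon/4$ and $0\preceq\nabla^2a\preceq\frac14\sqrt\epsilon\,I$.

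Let $\pi=-(c(x)-s)/\mu$ be the vector of primal multipliers, and put $\nu_0=1+\|\pi\|$. For a step $d$ and a new slack vector $s^+$, write
$$\rho=\|d\|,\qquad E=R+\rho,\qquad r=J(x)d+\tfrac12T[d,d]-(s^+-s).$$
Thus $r$ is the predicted change in $c-s$. The model is
$$\begin{aligned}\mathcal Q(d,s^+)={}&\nabla_xL(x,\pi)^Td+\tfrac12d^TH(x,\pi)d+\pi^T(s^+-s)-\mu\sum_{i\in\mathcal I}\ln\frac{s_i^+}{s_i}\\&+\frac1\mu\|r\|^2+a(x+d)-a(x)+\frac{\nu_0}3\rho^3+\frac1\mu\rho^4E^2.\end{aligned}$$
The term $\|r\|^2$ has twice its natural weight, as does $J^TW^{-1}J$ in the Forsgren-Gill model [7, (1.9)]. The surplus absorbs the product of $r$ with the error caused by $T$.

The function $\mathcal Q$ is twice continuously differentiable, and $\mathcal Q(0,s)=0$. The terms in $\rho^6$ and $\|r\|^2$, together with the barrier, make its level sets compact. Hence there is a pair $(d,s^+)$ with
$$\mathcal Q\le0,\qquad\nabla\mathcal Q=0,\qquad\nabla^2\mathcal Q\succeq0.\tag{2.2}$$
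Any such pair is acceptable; a global minimizer is not needed. Given the pair, define
$$x^+=x+d,\qquad y=\pi-\frac2\mu r,\qquad\delta=\frac{\nu_0}6\rho^3+\frac{\|r\|^2}{4\mu}+\frac{\rho^4E^2}{2\mu}.\tag{2.3}$$

## 3. The algorithm

**Algorithm 3.1.** Anchored Primal-Dual Method.

Specify $R\in[2\sqrt\epsilon,1]$ and $\tau>0$, and set $(x,s)\leftarrow(x_0,s_0)$.

1. *Reset.* Set $\bar x\leftarrow x$. If $R<1$, set $T\leftarrow\nabla^2c(\bar x)$. If $R=1$, set $T\leftarrow0$.
2. *Step.* Find $(d,s^+)$ satisfying (2.2), and compute $x^+$, $y$ and $\delta$ from (2.3).
3. *Test.* If $\delta\le\tau$, return $(x^+,s^+,y)$.
4. *Update.* Set $(x,s)\leftarrow(x^+,s^+)$. If $\|x-\bar x\|>R$, go to 1. Otherwise go to 2.

By (1.1), condition (2.1) holds whenever a step is computed. Each step uses two evaluations, one to obtain $\pi$ and one to obtain $H(x,\pi)$. A reset uses no evaluations if $R=1$. Otherwise it uses $m+1$, since $\nabla^2c_i(\bar x)=H(\bar x,0)-H(\bar x,e_i)$, where $e_i$ is the $i$th coordinate vector.

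## 4. Theoretical discussion

Let $t=c(x^+)-c(x)-J(x)d-\frac12T[d,d]$ and $\widehat J=J(x)+T[d,\cdot\,]$. Taylor's theorem, (1.1) and (2.1) give
$$\|t\|\le\tfrac12\rho^2E,\qquad\|J(x^+)-\widehat J\|\le\rho E,\qquad\|\nabla^2c(x^+)-T\|\le E.\tag{4.1}$$
The matrix $H(\cdot,\pi)$ is Lipschitz with constant $\nu_0$.

**Lemma 4.1.** *Every step satisfies $\mathcal B(x^+,s^+)+a(x^+)\le\mathcal B(x,s)+a(x)-\delta$.*

*Proof.* The true change in $c-s$ is $r+t$. Expanding the penalty term gives
$$\mathcal B(x^+,s^+)-\mathcal B(x,s)=L(x^+,\pi)-L(x,\pi)+\pi^T(s^+-s)-\mu\sum_{i\in\mathcal I}\ln\frac{s_i^+}{s_i}+\frac{\|r+t\|^2}{2\mu}.$$
The difference of Lagrangians exceeds its quadratic Taylor model by at most $\nu_0\rho^3/6$. By (4.1),
$$\tfrac12\|r+t\|^2\le\tfrac34\|r\|^2+\tfrac32\|t\|^2\le\tfrac34\|r\|^2+\tfrac38\rho^4E^2.$$
The change in $\mathcal B+a$ is therefore at most $\mathcal Q(d,s^+)-\delta\le-\delta$. □

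The next lemma shows that a small $\delta$ forces all the residuals to be small.

**Lemma 4.2.** *Let $X=E\sqrt{\delta/\mu}$, and let $W$ be formed from $s^+$ and $y$. Then*

(a) $y_is_i^+=\mu$ *for* $i\in\mathcal I$;

(b) $\|c(x^+)-s^++\mu y\|^2/(2\mu)\le4\delta$;

(c) $\|\nabla_xL(x^+,y)\|\le\frac14\epsilon+2\nu_0\rho^2+13\rho X$; *and*

(d) $H(x^+,y)+J(x^+)^TW^{-1}J(x^+)\succeq-\big(\frac14\sqrt\epsilon+3\nu_0\rho+53X\big)I$.

*Proof.* Part (a) is the equation $\partial\mathcal Q/\partial s_i^+=0$. Part (b) follows from the identity $c(x^+)-s^++\mu y=t-r$ and (4.1).

The definition of $\delta$ implies
$$\|y-\pi\|\le4\sqrt{\delta/\mu}\qquad\text{and}\qquad\rho^2E\le\sqrt{2\mu\delta}.\tag{4.2}$$
Hence $E\|y-\pi\|\le4X$ and $\rho^2E^2/\mu\le\sqrt2X$. Let $\mathcal R(d)$ be the sum of the last two terms of $\mathcal Q$. Since $\rho\le E$,
$$\|\nabla\mathcal R\|\le\nu_0\rho^2+6\rho^3E^2/\mu,\qquad\|\nabla^2\mathcal R\|\le2\nu_0\rho+30\rho^2E^2/\mu.$$

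Stationarity in $d$ reads
$$\nabla_xL(x,\pi)+H(x,\pi)d-\widehat J^T(y-\pi)=-\nabla a(x^+)-\nabla\mathcal R(d).$$
The left-hand side differs from $\nabla_xL(x^+,y)$ by at most $\frac12\nu_0\rho^2+\rho E\|y-\pi\|$. This proves (c), because $4+6\sqrt2<13$.

For any $v\in\mathbb R^n$, and any $w\in\mathbb R^m$ that vanishes on $\mathcal E$, the last condition in (2.2) gives
$$v^TH(x,\pi)v-(y-\pi)^TT[v,v]+\sum_{i\in\mathcal I}\frac{y_i}{s_i^+}w_i^2+\frac2\mu\|\widehat Jv-w\|^2\ge-v^T(\nabla^2a+\nabla^2\mathcal R)v.$$
The first two terms differ from $v^TH(x^+,y)v$ by at most $(\nu_0\rho+E\|y-\pi\|)\|v\|^2$. Moreover,
$$\|\widehat Jv-w\|^2\le2\|J(x^+)v-w\|^2+2\rho^2E^2\|v\|^2.$$
The minimum over $w$ of $\sum_{i\in\mathcal I}(y_i/s_i^+)w_i^2+(4/\mu)\|J(x^+)v-w\|^2$ is $v^TJ(x^+)^TW^{-1}J(x^+)v$. Part (d) follows, because $4+34\sqrt2<53$. □

**Lemma 4.3.** *Algorithm 3.1 computes at most $1+\Delta/\tau$ steps and makes at most $1+8\Delta/(\epsilon R)$ resets.*

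*Proof.* The quantity $\mathcal B(x,s)+a(x)-a(\bar x)$ starts at $\mathcal B(x_0,s_0)$ and is never less than $\inf\mathcal B$. By Lemma 4.1, each step other than the last reduces it by more than $\tau$. Each reset other than the first reduces it by
$$a(x)-a(\bar x)\ge\tfrac14\epsilon(R-\sqrt\epsilon)\ge\tfrac18\epsilon R.\qquad\square$$

**Theorem 4.1.** *Let $\epsilon\le2^{-10}$, $\epsilon\le\mu\le1$ and $\Delta\ge1$.*

(a) *With $R=\min\{1,(m\mu)^{1/3}\}$ and $\tau=10^{-6}\min\{\epsilon^{3/2},\epsilon\mu/R^2\}$, Algorithm 3.1 returns a second-order $\epsilon$-point within the bound (1.5).*

(b) *With $R=\min\{1,m^{3/5}(\epsilon\mu)^{1/5}\}$ and $\tau=10^{-6}\min\{\epsilon^{3/2},\epsilon^{4/3}\mu^{1/3}R^{-2/3}\}$, it returns a first-order $\epsilon$-point within the bound (1.6).*

*Proof.* In both cases $R\ge\epsilon^{2/5}\ge2\sqrt\epsilon$. At termination $\rho\le(6\tau)^{1/3}\le\sqrt\epsilon/50$, so $E\le2R$. By (4.2), $\|y-\pi\|\le1$, so $\nu_0\le2\nu$.

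In case (a), $X\le2R\sqrt{\tau/\mu}\le\sqrt\epsilon/500$. Lemma 4.2 then gives (1.3) and (1.4). In case (b), the second bound in (4.2) gives
$$\rho X\le2R^{1/2}\tau^{3/4}\mu^{-1/4}\le\epsilon/500,$$
and Lemma 4.2 gives (1.3).

By Lemma 4.3, the steps use $O(\Delta/\tau)$ evaluations. The resets use $O(m\Delta/(\epsilon R))$ if $R<1$, and none if $R=1$. When $R<1$,
$$\text{(a)}\quad\frac m{\epsilon R}=\frac{R^2}{\epsilon\mu}=\epsilon^{-3/2}\Big(\frac m{m_*}\Big)^{2/3},\qquad\text{(b)}\quad\frac m{\epsilon R}=\frac{R^{2/3}}{\epsilon^{4/3}\mu^{1/3}}=\epsilon^{-3/2}\Big(\frac m{m_*}\Big)^{2/5}.$$
When $R=1$, the two middle expressions equal $\epsilon^{-3/2}\varrho$ and $\epsilon^{-3/2}\varrho^{1/3}$. In each case the choice of $R$ selects the smaller term of the stated minimum. □

## 5. Lower bounds

Throughout this section $\mathcal I=\emptyset$ and $x_0=0$. For $\epsilon\le1/64$ and $\epsilon\le\mu$, the second condition in (1.3) implies
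$$\nu\le2+2\|c\|/\mu\qquad\text{and}\qquad-y^Tc\ge\|c\|^2/(2\mu)-\nu\epsilon^{3/2}.\tag{5.1}$$
The first inequality follows from $\|y\|\le\|c\|/\mu+\sqrt{2\nu}\,\epsilon^{1/4}$, and the second from expanding the square.

We use one published result [1, Theorem 1]. Among functions with $1$-Lipschitz Hessian and $f(0)-\inf f\le\Delta$, in arbitrary dimension, every deterministic algorithm needs $\Omega(\Delta\epsilon^{-3/2})$ evaluations of $f$ and its derivatives, in the worst case, to find a point with $\|\nabla f\|\le2\epsilon$.

Taking $c\equiv0$ and using (5.1) gives $\mathcal N_2\ge\mathcal N_1=\Omega(\Delta\epsilon^{-3/2})$. It remains to obtain the terms that involve $m$.

### *5.1. A family of problems*

Each problem consists of $S$ stages. A stage occupies the constraints until a hidden trigger is found. A "clock" variable then switches that stage off and the next one on.

Fix a nondecreasing $C^\infty$ function $\sigma$ with $\sigma(t)=0$ for $t\le0$ and $\sigma(t)=1$ for $t\ge1$. Define
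$$P(t)=\int_0^t\sigma,\qquad\Lambda_{a,b}(t)=P(t-a+1)-P(t-b),\qquad\Gamma(t)=t-P(t-4),$$
together with $\chi(t)=\sigma(t-3)\sigma(6-t)$ and $g(t)=\Gamma(t)/t$, where $g(0)=1$.

The function $\Lambda_{a,b}$ is nondecreasing, vanishes for $t\le a-1$, has slope one on $[a,b]$, and is at most $b-a+1$. The function $\Gamma$ is concave and nondecreasing, equals $t$ for $t\le4$, is constant for $t\ge5$, and is at most $5$.

For a length $R$ with $\epsilon^{1/3}\le R\le R_0$, put
$$U=4\epsilon R,\qquad\ell=\epsilon^{1/4}R^{1/2},\qquad\lambda=\ell/R.$$
Then $\ell\lambda=\sqrt\epsilon$ and $\lambda^2=\sqrt\epsilon/R\le\epsilon^{1/6}$.

A *stage* consists of smooth functions $\gamma:\mathbb R^{n_0}\to[0,\infty)$ and $\vartheta:\mathbb R^{n_0}\to[0,1]$, and vectors $b_1,\dots,b_N$, such that for all $w$,
$$\begin{gathered}\sum_j(b_j^Tw)^2\le\|w\|^2,\qquad w^T\nabla\vartheta(w)\le C_0\|w\|^2,\\ \|\nabla^2\gamma\|,\ \|\nabla\vartheta\|,\ \|\nabla^2\vartheta\|\le C_0,\qquad\|\nabla^3\gamma\|,\ \|\nabla^3\vartheta\|\le C_0/h,\end{gathered}\tag{5.2}$$
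where $C_2\lambda\le h\le1$. Here $C_0\ge1$ is an absolute constant that serves for both stages used below.

Put $A=10C_0$, $C_1=20C_0A$ and $R_0=1/(16C_1+48)$. The remaining absolute constants are fixed in the order $B,C_2,\kappa,K,\epsilon_0$, with $B,C_2,K\ge1$ large and $\kappa,\epsilon_0$ small.

The variables are $x=(u,z)$, where $u=(u_1,\dots,u_S)$ and $u_i\in\mathbb R^{n_0}$. The hidden data are:

- orthonormal vectors $a_1,\dots,a_S$ in the space of $z$;
- orthogonal matrices $Q_1,\dots,Q_S$; and
- for each $i$, orthonormal vectors $v_{i1},\dots,v_{iN}\in\mathbb R^m$.

Write $w_i=Q_i^Tu_i/\ell$ and $\zeta_i=a_i^Tz/R$, with $\zeta_0=8$ and $\zeta_{S+1}=0$. Set
$$\sigma_i=\sigma(\zeta_i-4),\qquad\beta_i=\sigma_{i-1}(1-\sigma_i),\qquad\omega=\sigma\Big(1-\sum_{i=1}^S\chi(\zeta_i)^2\Big).$$
The weight $\beta_i$ switches stage $i$ on. The factor $\omega$ vanishes whenever some $\zeta_i$ lies in the switching interval $[4,5]$. Define
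$$\begin{aligned}\phi(w,\zeta)={}&A\|w\|^2-2A\,\omega\,\Gamma\Big(\sum_i\beta_i\gamma(w_i)\Big)\\&+\sum_i\Big[P(-\zeta_i-1)-B\Lambda_{2,7}(\zeta_i)-\big(\sigma_{i+1}+\sigma_{i-1}\vartheta(w_i)\big)\Lambda_{-2,2}(\zeta_i)\Big].\end{aligned}$$
The problem functions are
$$f=U\phi+10\kappa R^3P\Big(\frac{\|u\|^2}{R^2}-1\Big),\qquad c=\kappa R\,g\Big(\frac{\|u\|^2}{R^2}\Big)\sum_i\beta_i\sum_j(\ell\,b_j^Tw_i)^2v_{ij}.\tag{5.3}$$

**Lemma 5.1.** *The constants may be chosen so that (5.3) satisfies (1.1) and (1.2), with $S=\Theta(\Delta/(\epsilon R))$. Moreover,*
$$w^T\nabla_w\phi\ge A\|w\|^2-C_1\omega,\tag{5.4}$$
$$\frac{\partial\phi}{\partial\zeta_i}\le\begin{cases}-1&\text{if }\zeta_i\le-2\text{ or }2\le\zeta_i\le7,\\-\sigma_{i+1}-\sigma_{i-1}\vartheta(w_i)&\text{if }|\zeta_i|\le2.\end{cases}\tag{5.5}$$

*Proof.* Let $Z=\sum_i\beta_i\gamma(w_i)$. As a function of $w$, it is nonnegative and its Hessian has norm at most $C_0$. Hence $\|\nabla_wZ\|^2\le2C_0Z\le10C_0$ wherever $Z\le5$. It follows that
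$$w^T\nabla_w\phi\ge(2A-5C_0)\|w\|^2-2A\omega\sqrt{10C_0}\,\|w\|,$$
which implies (5.4).

Where $\omega>0$, each $\beta_i$ is locally equal to $0$ or $1$. There $\sum_i\chi(\zeta_i)^2<1$, so the gradient of this sum is $O(1)$, and so are the first three derivatives of $\omega$. The second term of $\phi$ therefore has gradient $O(1)$ and third derivative $O(1/h)$ on this set. By continuity the same bounds hold everywhere.

This term varies with $\zeta_i$ only for $3<\zeta_i<6$, and every other term of $\phi$ is nonincreasing in each $\zeta_i$. Thus (5.5) holds if $B$ is large enough.

Each term in the last sum of $\phi$ involves one block $w_i$ and at most three consecutive $\zeta_i$. Hence $\|\nabla^3\phi\|=O(1/h)$, uniformly in the dimensions. Since $\ell\le R$ and $U/\ell^3=4\lambda$, we obtain $\|\nabla^3f\|=O(\lambda/h+\kappa)$.

Put $\bar u=u/R$. For a unit vector $y$,
$$y^Tc=\kappa R^3g(\|\bar u\|^2)\sum_i\beta_i\,\bar u_i^TA_i\bar u_i,\qquad\|A_i\|\le1.$$
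A derivative of the sum of order $j\le2$ in $\bar u$, and of order at most three in $\zeta$, is $O(\|\bar u\|^{2-j})$. The $j$th derivative of $g(\|\bar u\|^2)$ is $O((1+\|\bar u\|)^{-2-j})$. Therefore $\|\nabla^2c\|=O(\kappa R)$ and $\|\nabla^3c\|=O(\kappa)$. This proves (1.1) for large $C_2$ and small $\kappa$.

Finally, $c(0)=0$, $f(0)\le0$ and $f\ge-(10A+6B+10)SU$. So (1.2) holds with $S=\lfloor\Delta/((10A+6B+10)U)\rfloor$. □

The next lemma shows that an $\epsilon$-point cannot occur during a switch, nor at a point with large multipliers. Let $G^2=\kappa^2R^3/(4\mu)$, with $G>0$.

**Lemma 5.2.** *Suppose that $(x,y)$ satisfies (1.3) for the problem (5.3), and that $\zeta_S=0$. Then $\nu\le3$ and $\|u\|<R$. There is an index $i$ with $\beta_i=1$, all other weights zero, and $\vartheta(w_i)<1$. Near $x$, and as a function of the $i$th block alone, $L/U$ equals a constant plus*
$$\psi(w)=A\|w\|^2-2A\Gamma(\gamma(w))-\alpha\vartheta(w)+G\sum_jp_j(b_j^Tw)^2,$$
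*for some $\alpha\in[0,5]$ and $p\in\mathbb R^N$. With $q_j=(b_j^Tw_i)^2$,*
$$\|\nabla\psi(w_i)\|\le\lambda,\qquad\|p-Gq\|\le2\lambda,\qquad G^2\|q\|^2\le C_1+1.\tag{5.6}$$

*Proof.* Let $t=\|u\|^2/R^2$. The derivative of $c$ in the direction $(u,0)$ is $2\eta c$, where $\eta=\Gamma'(t)/g(t)\in[0,1]$. Multiplying $\nabla_xL$ by $(u,0)$ and using (1.3), (5.1) and (5.4) gives
$$U(A\|w\|^2-C_1\omega)+20\kappa R\|u\|^2\sigma(t-1)+\eta\|c\|^2/\mu\le\nu\epsilon\big(\|u\|+2\sqrt\epsilon\big).\tag{5.7}$$

Suppose that $\|u\|\ge2R$. Then $\|w\|\ge2/\lambda$, so the first term is nonnegative. Since $\|c\|\le5\kappa R^3$ and $\epsilon\le\mu$, we obtain
$$40\kappa R^2\le2\nu\epsilon\le4\epsilon+20\kappa R^3.$$
This is false for small $\epsilon$, because $\epsilon^{1/3}\le R\le1$. Hence $\|u\|<2R$ and $\eta=1$.

With $Y=\|c\|/\mu$, inequality (5.7) now gives $Y^2\le R(4C_1+8+8Y)$. As $R\le R_0$, we have $Y\le\frac12$, and so $\nu\le3$. Divide (5.7) by $U$ and absorb the term $\frac34\lambda\|w\|$ into the left-hand side. The result is
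$$\tfrac12A\|w\|^2+\|c\|^2/(\mu U)\le C_1\omega+2\lambda^2.\tag{5.8}$$
In particular, $\|u\|=\lambda R\|w\|<R$.

Suppose that some $\zeta_i$ lies in $[4,5]$. Then $\omega=0$, and (5.8) gives $\|u\|^2\le\ell^2\lambda^2=\epsilon$. The derivative of $y^Tc$ along $a_i$ therefore has magnitude at most $2\kappa\epsilon\max\sigma'<\epsilon$. By (5.5), the derivative of $f$ along $a_i$ is at most $-4\epsilon$. This contradicts (1.3).

Thus no $\zeta_i$ lies in $[4,5]$, and $c$ is locally independent of $z$. Condition (1.3) then gives $|\partial\phi/\partial\zeta_i|\le\frac34$ for every $i$. By (5.5), each $\zeta_i$ lies in $(-2,2)$ or in $(7,\infty)$, and $|\zeta_i|<2$ implies $|\zeta_{i+1}|<2$.

Let $i$ be the first index with $|\zeta_i|<2$; it exists because $\zeta_S=0$. Then $\beta_i=\omega=1$, the other weights vanish, and $\vartheta(w_i)\le\frac34$.

The formula for $\psi$ holds with $\alpha=\Lambda_{-2,2}(\zeta_i)$ and $p_j=-\sqrt{\mu/U}\,y^Tv_{ij}$. Also $c=\sqrt{\mu U}\,G\sum_jq_jv_{ij}$. The three bounds in (5.6) follow, in order, from the two parts of (1.3) and from (5.8). □

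### *5.2. Choosing the hidden data*

The hidden data are chosen while the method runs. Divide its evaluations into $S$ phases of $F$ evaluations each, and take $z\in\mathbb R^{S(F+1)}$.

The matrix $Q_i$ and the vectors $v_{ij}$ are chosen during phase $i$, by a rule that depends on the stage. The vector $a_i$ is chosen at the end of phase $i$, orthogonal to $a_1,\dots,a_{i-1}$ and to every $z$ evaluated so far.

Every point evaluated in phase $i$ then has $\zeta_i=\dots=\zeta_S=0$. Near such a point, $f$ and $c$ do not depend on the data of later stages. They depend on $a_i$ only through the product $\vartheta(w_i)\Lambda_{-2,2}(\zeta_i)$.

Call a rule *admissible* if, at each evaluation of phase $i$, the function $\vartheta$ vanishes near $w_i$ and the answer is determined by the choices already made. To check this we use one observation: a term of $c$ with $b_j^Tw_i=0$ and $y^Tv_{ij}=0$ contributes nothing to $c(x)$, $J(x)$ or $H(x,y)$.

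Under an admissible rule, all answers agree with those of the completed problem. If the method stops after fewer than $SF$ evaluations, treat its output as the next evaluation and fill the remaining ones arbitrarily. The output then has $\zeta_S=0$.

It follows that **at least $SF$ evaluations are needed if no $\epsilon$-point has $\zeta_S=0$.**

### *5.3. Second-order points*

**Theorem 5.1.** *Under the hypotheses of Theorem 1.1, the lower bound in (1.5) holds. It remains valid if $W$ in (1.4) is any positive-definite matrix.*

*Proof.* Let
$$N=\big\lfloor\min\{m/2,\ R_0^3/(K\mu)\}\big\rfloor\qquad\text{and}\qquad R=(KN\mu)^{1/3}.$$
If $N=0$, the bound $\Omega(\Delta\epsilon^{-3/2})$ already suffices, because $m_*\ge1$. Otherwise use the stage with $n_0=N+1$, $h=1$ and
$$\gamma(w)=\|w\|^2,\qquad b_j=e_j\ \ (j\le N),\qquad\vartheta(w)=\sigma(2t^2-1),\quad\text{where }t=e_{N+1}^Tw.$$

Suppose that a second-order $\epsilon$-point has $\zeta_S=0$, and apply Lemma 5.2. Since $\vartheta(w_i)<1$, we have $t^2<1$. If $\|w_i\|^2\ge4$, then $\|q\|\ge3/\sqrt N$, so $G^2\|q\|^2\ge9\kappa^2K/4$. This contradicts (5.6) when $K$ is large.

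Hence $\|w_i\|^2<4$, and $\psi$ depends on $t$ locally through $-At^2-\alpha\sigma(2t^2-1)$. The derivative of this function has magnitude at least $2A|t|$, so $|t|\le\lambda$. Its second derivative is then $-2A$.

Let $v$ be the unit direction in $x$ that changes only $t$. Then
$$J(x)v=0\qquad\text{and}\qquad v^TH(x,y)v=-2AU/\ell^2=-8A\sqrt\epsilon.$$
Since $\nu\le3$, this contradicts (1.4) for every $W$.

It remains to give an admissible rule with $F=N$. At the $j$th evaluation of phase $i$, choose column $j$ of $Q_i$ so that $u_i$ lies in the span of the first $j$ columns. Choose $v_{ij}$ orthogonal to $v_{i1},\dots,v_{i,j-1}$ and to the $j$ multiplier vectors used so far in the phase. This is possible because $m\ge2N$. The last column of $Q_i$ completes the basis at the end of the phase.

At the $j$th evaluation, all coordinates of $w_i$ after the $j$th vanish, including $t$. All later vectors $v_{ij'}$ are orthogonal to $y$. Since $\gamma$ is invariant under rotations, the rule is admissible.

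The method therefore needs
$$SN=\Omega\big(\Delta\epsilon^{-1}N^{2/3}\mu^{-1/3}\big)=\Omega\big(\Delta\epsilon^{-3/2}\min\{(m/m_*)^{2/3},\varrho\}\big)$$
evaluations. □

### *5.4. First-order points*

**Theorem 5.2.** *Under the hypotheses of Theorem 1.1, the bound (1.7) holds.*

*Proof.* Let $k$ be the largest integer such that
$$Kk^5\le R_0^2\varrho\qquad\text{and}\qquad2\sqrt K\,k^{7/2}m_*\le m.$$
As before, we may assume that $k\ge1$. Put
$$R=(Kk^5/\varrho)^{1/2},\qquad h=C_2\lambda,\qquad M=\lfloor1/(25h^2)\rfloor,\qquad N=Mk.$$
Then $\epsilon^{1/4}\le R\le R_0$ and $2N\le2kR/\sqrt\epsilon\le m$.

*The stage.* Take $n_0=2M(k+1)$, and divide the first half of the coordinates into $M$ consecutive segments. Write the coordinates of segment $t$ as
$$\xi_{t0},\quad\xi_{t1}/\sqrt k,\quad\dots,\quad\xi_{t,k-1}/\sqrt k,\quad\xi_{tk}.$$
The $N$ linear forms $b_j^Tw$ are the *links* $(\xi_{tl}-\xi_{t,l-1})/(2\sqrt k)$, for $1\le t\le M$ and $1\le l\le k$. With $\xi_{0k}=3h$, define
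$$\gamma=13h^2\sum_{t=1}^M\sigma\Big(\frac{\xi_{t-1,k}}h-2\Big)\Lambda_{-2,4}\Big(\frac{\xi_{t0}}h\Big),\qquad\vartheta=\sigma\Big(\frac2M\sum_{t=1}^M\sigma\Big(\frac{\xi_{tk}}h-2\Big)-1\Big).$$

We have $\frac1{50}\le Mh^2\le\frac1{25}$, so differentiation gives (5.2) with an absolute constant $C_0$. For the bound on $w^T\nabla\vartheta$, use the fact that $\sigma'(\xi/h-2)\ne0$ implies $\xi/h\le\xi^2/(2h^2)$.

In addition, $\gamma<4$. Both $\gamma$ and $\vartheta$ involve only the endpoints of the segments, and their partial derivatives are nonnegative and $O(h)$.

*No first-order $\epsilon$-point has $\zeta_S=0$.* Suppose otherwise, and apply Lemma 5.2. Since $\vartheta(w_i)<1$, there is a first segment $t$ with $\xi_{tk}<3h$. For this segment, $\xi_{t-1,k}\ge3h$. Let
$$V=\sum_{l=1}^k|\xi_{tl}-\xi_{t,l-1}|.$$
Let $d_1$ be the direction that increases every $\xi_{tl}$ of this segment by one. Let $d_2$ be the part of $w_i$ in this segment, less its orthogonal projection on $d_1$. Then $2\le\|d_1\|^2\le3$. Each $\xi$-value of $d_2$ has magnitude at most $V$, so $\|d_2\|\le2V$.

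We claim that $V<h$. Let $q'$ be the part of $q$ that belongs to the segment, and put $X=G\|q'\|$. Two applications of the Cauchy-Schwarz inequality give
$$X\ge\frac{GV^2}{4k^{5/2}}=\frac{K'V^2}h,\qquad\text{where }K'=\tfrac18\kappa C_2\sqrt K.$$

Differentiate $\psi$ along $d_2$. The term $A\|w\|^2$ contributes a nonnegative amount. The terms in $\gamma$ and $\vartheta$ contribute $O(hV)$. By (5.6), the links contribute at least $2X(X-2\lambda)$, and the total is at most $2\lambda V$. Thus
$$2X(X-2\lambda)\le C_3hV,$$
where $C_3$ does not depend on $K$. If $V\ge h$, then $X\ge K'V\ge4\lambda$, and the left-hand side is at least $K'^2hV$. This is impossible for large $K$, which proves the claim.

It follows that $\xi_{tl}<4h$ for every $l$. Now differentiate $\psi$ along $d_1$, which leaves every link unchanged. There are two cases.

- If $\xi_{t0}\ge-2h$, then $\partial\gamma/\partial\xi_{t0}=13h$, and the derivative is at most $24Ah-26Ah=-2Ah$.
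- If $\xi_{t0}<-2h$, then $\xi_{tl}<-h$ for every $l$, and the derivative is at most $-4Ah$.

Either case contradicts $\|\nabla\psi(w_i)\|\le\lambda$.

*The rule.* Take $F=\lfloor M/3\rfloor k$. At the $j$th evaluation of phase $i$, choose column $j$ of $Q_i$ orthogonal to the earlier columns and to all vectors $u_i$ evaluated so far in the phase. If a link ends at coordinate $j$, choose its vector $v$ orthogonal to the earlier ones of this stage and to all multiplier vectors used so far in the phase.

At the end of the phase, complete the first $M(k+1)$ columns and the remaining vectors $v$ in the same way. The conditions $n_0=2M(k+1)$ and $m\ge2N$ leave room for all these choices.

At the $j$th evaluation, the segment coordinates with index at least $j$ vanish. Consequently:

- the links that end after coordinate $j$ contribute nothing to the answer;
- $\gamma$ depends locally on the first $j$ coordinates only; and
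- at most $M/3$ of the $\xi_{tk}$ are nonzero, so $\vartheta$ vanishes nearby.

The rule is therefore admissible, and the method needs
$$SF=\Omega\Big(\frac{\Delta}{\epsilon R}\cdot\frac k{h^2}\Big)=\Omega(\Delta\epsilon^{-3/2}k)$$
evaluations. By the choice of $k$, this is (1.7). □

Theorems 4.1, 5.1 and 5.2 together prove Theorem 1.1.

## 6. Summary

Under (1.1) and (1.2), we have found the deterministic evaluation complexity of computing a second-order $\epsilon$-point of the penalty-barrier subproblem, up to absolute constants, for every $m$ and every $\mu\in[\epsilon,1]$. With at most $m_*=\mu^{1/2}\epsilon^{-3/4}$ constraints, the cost has the same order as in unconstrained optimization, even if the constraints are degenerate. For $\mu=\epsilon$, this threshold is sharp for both first- and second-order points.

The results have the following limitations.

- For first-order points with $m\gg m_*$, the bounds (1.6) and (1.7) do not match.
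- The lower bounds concern deterministic methods, allow $n$ to grow as $\epsilon$ decreases, and use the proximity tolerance in (1.3). They make no claim about randomized methods or looser proximity tests.
- Algorithm 3.1 uses known Lipschitz constants, stores $m$ matrices, and assumes that (2.2) is met exactly. The number of factorizations needed for this is not analyzed.
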